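\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\set}[1]{\lceil #1\rfloor}

\title{One Rank-Three Matroid Characterizes the Linear Solvability of an Acyclic Network at a Given Rate over All Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Muralidharan and Rajan showed that a network has a linear fractional solution over $\F_q$ exactly when some discrete polymatroid compatible with the network is representable over $\F_q$. Their discrete polymatroid is read off from a solution, and it varies with the field and the block length. We show that one matroid, computed from the network and its rate, can replace this whole family. Given an acyclic network with message dimensions $k_1,\dotsc,k_m$ and edge dimension $n$, we construct a matroid $\M$ of rank three and an integer $\kappa$. For every field and every $t\geq1$, a linear $(tk_1,\dotsc,tk_m;tn)$ solution exists if and only if $\M$ has a multi-linear representation of dimension $\kappa t$. The size of $\M$ is polynomial, and $\kappa$ is logarithmic, in the size of the network, with the dimensions counted in unary. The same matroid determines whether the rate is asymptotically achievable by linear codes. Over fields above a polynomial size, a second matroid achieves $\kappa=1$. Rank three cannot be lowered, and in rank three the logarithmic factor and a polynomial field size are necessary in the worst case.

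Next, we apply the construction to index coding and to discrete polymatroids. Up to the factor $\kappa$, it reverses the reduction of El Rouayheb, Sprintson and Georghiades from matroid representation to linear index coding, for all fields and dimensions at once.
\end{abstract}

\section{Background and Related Work}
Matroids were brought into network coding \cite{Ah} by Dougherty, Freiling and Zeger \cite{DFZ}. By their work and that of Kim and M\'edard \cite{KM}, a network is scalar linearly solvable exactly when it is matroidal with respect to some representable matroid. The M-network \cite{Me} shows that vector linear solvability is not described in this way.

Muralidharan and Rajan \cite[Theorem~1]{MR} treated vector and fractional network coding (FNC) by passing to discrete polymatroids. They proved that a linear FNC solution over $\F_q$ exists if and only if the network is discrete polymatroidal with respect to some discrete polymatroid representable over $\F_q$. They also observed that the subspaces carried by the edges need not form a multi-linear representation of any matroid. Their theorem does not specify which discrete polymatroid is to be represented. The choice depends on the field and on the block length.

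Reductions \emph{to} coding problems are well developed. El Rouayheb, Sprintson and Georghiades \cite{ESG} reduced multi-linear representation of a matroid to linear index coding. This was extended to discrete polymatroids over sufficiently large fields in \cite[Theorem~6]{MR}. Related constructions appear in \cite{CG,TR}.

Reductions \emph{to} matroids go back to von Staudt, who encoded polynomial equations by points and lines. In the universality theorems of Mn\"ev, Lafforgue, and Lee and Vakil \cite{Mn,La,LV}, generic auxiliary parameters remove the unwanted incidences. These theorems concern commuting unknowns, and a small field may contain no suitable parameter values. For matrix unknowns, K\"uhne, Pendavingh and Yashfe showed that a multi-linear representation of one of their von Staudt matroids gives a solution of the equations, and explained why the converse fails \cite[Theorem~3.5, Remark~3.6]{KPY}. Two matrices may differ by a singular nonzero matrix, and then some rank is not a multiple of the dimension.

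The closest work is that of K\"uhne and Yashfe. They overcame this obstacle for word problems in groups, by the inflation of subspace arrangements \cite{KY1} and the scrambling of presentations \cite{KY2}. Rank-three matroids which encode group relations together with an additive relation are also used in \cite{Sk}.

Sections II and III contain the definitions. Section IV gives the construction, the main theorem and the lower bounds. Section V deals with index coding, and Section VI lists open questions. Two proofs are placed in the appendices.

Our contributions are the following.
\begin{itemize}
\item For an acyclic network and a fixed rate, one rank-three matroid of polynomial size characterizes linear solvability for every field and block length, after a logarithmic scaling of the dimension. It also characterizes asymptotic linear achievability (Theorem~\ref{thm:net}).
\item The same holds for every finite system of integer polynomial equations in matrices (Theorem~\ref{thm:sys}).
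\item The rank is optimal, the scaling cannot be avoided in any rank, and its order is optimal in rank three (Theorem~\ref{thm:low}).
\item Linear index coding and discrete polymatroid representation both reduce to multi-linear representation of a single rank-three matroid (Section V).
\end{itemize}

These results differ from the earlier ones in two respects.
\begin{itemize}
\item In \cite{MR} the discrete polymatroid is chosen after the field and the block length. Here it is fixed before them, and it is a multiple of a matroid. Its elements are not the edges of the network, and Example~\ref{ex:net} shows that they cannot be.
\item The reductions in \cite{KY1,KY2} ask whether a representation exists in some dimension, so they may use generic elements of an extension field. Here both the field, which may be $\F_2$, and the dimension are prescribed.
\end{itemize}
We borrow the von Staudt encoding and the use of generic parameters from the works above. Hiding an unknown in additive shares is familiar from private circuits \cite{ISW}. The step which handles small fields is to place the unknowns along a cycle of nine blocks, so that three points which involve the unknown solution are always simultaneously block triangular.

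\textbf{\textit{Notations:}} We write $\set{r}=\{1,\dotsc,r\}$. Rings have an identity and need not be commutative. $\Mat_t(\F)$ is the ring of $t\times t$ matrices over a field $\F$, and $\otimes$ is the Kronecker product. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Matroids and Discrete Polymatroids}
A discrete polymatroid $\D$ on $\set{r}$ is given by a monotone submodular function $\rho:2^{\set{r}}\to\mathbb{Z}_{\geq0}$ with $\rho(\emptyset)=0$. The one with rank function $t\rho$ is denoted by $t\D$. A representation of $\D$ over $\F$ is a family of subspaces $W_i$ with $\dim\sum_{i\in S}W_i=\rho(S)$ for all $S$. A matroid $\M$ is the case $\rho(\{i\})\leq1$, and is written $\D(\M)$ when regarded as a discrete polymatroid.

\begin{definition}
A multi-linear representation of $\M$ of dimension $d$, or \emph{$d$-representation}, is a representation of $d\,\D(\M)$. Following \cite{KY2}, $\M$ is \emph{almost multi-linear} over $\F$ if there are positive integers $d_j$ and families of subspaces $W^{(j)}_i$ over $\F$ such that $d_j^{-1}\dim\sum_{i\in S}W^{(j)}_i\to\rho(S)$ for every $S$.
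\end{definition}

A simple matroid of rank three is specified by a set of points and a family of \emph{lines}. Lines are proper subsets with at least three points, and two lines share at most one point. The bases are the non-collinear triples \cite{Ox}.

Suppose each point is assigned a $d\times3d$ matrix. Every pair of points extends to a basis. Hence the row spaces form a $d$-representation if and only if the following hold.
\begin{itemize}
\item[(R1)] For each line, the stacked matrix has rank at most $2d$.
\item[(R2)] For each non-collinear triple, the stacked matrix is invertible.
\end{itemize}

\section{Network Coding and Matrix Equations -- Preliminaries}
\subsection{Network Coding}
We use the model of \cite{MR}. A network $\N$ is a directed acyclic graph $(\mathcal V,\mathcal E)$ with $m$ input edges, each generating a message, together with a set of demanded messages at each vertex. In a linear $(k_1,\dotsc,k_m;n)$-FNC solution over $\F$, message $i$ is a row vector in $\F^{k_i}$, and every non-input edge carries a vector in $\F^n$. The outgoing vectors and the demanded messages at a vertex are linear functions of its incoming vectors.

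We fix positive integers $k_1,\dotsc,k_m,n$ as part of $\N$ and put
\[
\|\N\|=|\mathcal V|+|\mathcal E|+n+\textstyle\sum_ik_i .
\]
A \emph{$t$-solution} is a linear $(tk_1,\dotsc,tk_m;tn)$-FNC solution. The network is \emph{asymptotically linearly solvable} over $\F$ if $(k_i/n)_i$ is a limit of rate vectors $(k'_i/n')_i$ of linear FNC solutions over $\F$.

\begin{example}\label{ex:net}
The following networks are modelled on the non-Fano network of \cite{DFZ2}. Let $m\geq3$ and $k_i=n=1$. The network $\N_m^-$ has bottleneck edges $e_0,\dotsc,e_m$. The edge $e_0$ has access to all messages, and $e_i$ to all except $x_i$. Receiver $i$ sees $e_0$ and $e_i$ and demands $x_i$. The network $\N_m$ has one more receiver, which sees $e_1,\dotsc,e_m$ and demands all messages.

Sending plain sums solves $\N_m^-$ over every field. Conversely, in a $t$-solution let $e_0$ carry $\sum_jx_jG_j$, let $e_i$ carry $\sum_{j\neq i}x_jH_{ij}$, and let receiver $i$ apply the matrices $P_i$ and $Q_i$ to them. Then $G_iP_i=I$, and $H_{ij}Q_i=-G_jP_i$ for $j\neq i$. So all these matrices are invertible, and $e_i$ carries an invertible transform of $\sum_{j\ne i}x_jG_j$.

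The joint rank of $e_1,\dotsc,e_m$ is therefore $(m-1)t$ if $m-1=0$ in $\F$, and $mt$ otherwise. In particular, $\N_m$ has a $t$-solution if and only if $m-1\neq0$ in $\F$.

In the proof of \cite[Theorem~1]{MR}, a representation of $\D$ gives a solution in which the joint ranks of edges are the corresponding ranks in $\D$. Hence $\N_3^-$, although solvable over every field, is not $(t,t,t;t)$-discrete polymatroidal with respect to any $\D$ representable over both $\F_2$ and $\F_3$.
\end{example}

\subsection{Matrix Equations}
\begin{definition}
A \emph{system} $\Sigma$ has finitely many unknowns $X_0,X_1,\dotsc$ and finitely many equations of the forms
\begin{align*}
X_i+X_j&=X_k &&(i,j,k\text{ distinct}),\\
X_iX_j&=X_k &&((i,j)\neq(k,0)).
\end{align*}
A solution in a ring must also have $X_0=1$. The \emph{size} $s\geq2$ is the number of unknowns plus the number of equations. The system is \emph{approximately solvable} over $\F$ if there is a sequence of assignments in rings $\Mat_{t_j}(\F)$, with $X_0=I$, in which the two sides of each equation differ by a matrix of rank $o(t_j)$.
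\end{definition}

Noncommutative polynomial equations with integer coefficients are brought to this form by naming intermediate results, as in \cite{KPY}. The equation $X_iX_0=X_j$ makes a copy, and $X_i+X_0=X_j$ together with $X_0X_0=X_j$ forces $X_i=0$. This preserves the solutions in every ring. For coefficients $\pm1$, the resulting size is linear in the length of the equations.

\begin{lemma}\label{lem:enc}
\emph{(i)} For a network $\N$ there is a system $\Sigma_\N$, of size polynomial in $\|\N\|$, which is solvable in $\Mat_t(\F)$ if and only if $\N$ has a $t$-solution over $\F$.

\emph{(ii)} For a discrete polymatroid $\D$ of rank $k$ on $\set{r}$ there is a system $\Sigma_\D$, of size polynomial in $2^r$ and $k$, which is solvable in $\Mat_t(\F)$ if and only if $t\D$ is representable over $\F$.
\end{lemma}
\begin{proof}
We use arrays whose entries are unknowns, and read array equations entry by entry. Substituting $t\times t$ matrices multiplies all array sizes by $t$.

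(i) Take a global encoding array $G_e$ with $\sum_ik_i$ rows for each edge. For the $i$-th input edge, $G_i$ is the $i$-th group of $k_i$ columns of the identity. For another edge $e$, leaving a vertex $v$, the array has $n$ columns and we impose $G_e=\sum_{e'\in In(v)}G_{e'}L_{e',e}$. If $v$ demands message $i$, we impose $G_i=\sum_{e'\in In(v)}G_{e'}L_{e',v,i}$. These equations are the definition of a $t$-solution.

(ii) Take a $k\times\rho(\{i\})$ array $A_i$ for each $i$, and let $A_S$ be the concatenation over $i\in S$. For each $S$ impose $A_S=U_SV_S$, where $U_S$ has $\rho(S)$ columns, and $P_SA_SQ_S=I_{\rho(S)}$. These can be satisfied exactly when $A_S$ has rank $t\rho(S)$ over $\F$.
\end{proof}

\section{Linear Fractional Network Coding and Rank-Three Matroids}
Section IV-A states the results. Sections IV-B and IV-C construct the matroid, Section IV-D proves the equivalence over arbitrary fields, and Section IV-E gives the lower bounds.

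\subsection{Linear Solvability and Representation of a Single Matroid}
\begin{theorem}\label{thm:net}
From an acyclic network $\N$ with dimensions $(k_1,\dotsc,k_m;n)$ one can construct, in time polynomial in $\|\N\|$, simple rank-three matroids $\M,\M'$ and positive integers $\kappa=O(\log\|\N\|)$ and $q_0=\|\N\|^{O(1)}$ with the following properties for every field $\F$.
\begin{itemize}
\item[(a)] For every $t\geq1$, $\N$ has a $t$-solution over $\F$ if and only if $\M$ has a $\kappa t$-representation over $\F$. If $\kappa$ does not divide $d$, then $\M$ has no $d$-representation.
\item[(b)] If $|\F|\geq q_0$, then for every $t\geq1$, $\N$ has a $t$-solution over $\F$ if and only if $\M'$ has a $t$-representation over $\F$.
\item[(c)] $\N$ is asymptotically linearly solvable over $\F$ if and only if $\M$ is almost multi-linear over $\F$.
\end{itemize}
\end{theorem}

Taking $\D=\kappa\,\D(\M)$ expresses part (a) in the language of \cite{MR}.

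\begin{corollary}
For every $\N$ as above there is one discrete polymatroid $\D$, of rank $O(\log\|\N\|)$, such that for all $q$ and $t$ the network has a linear $(tk_1,\dotsc,tk_m;tn)$-FNC solution over $\F_q$ if and only if $t\D$ is representable over $\F_q$.
\end{corollary}

We derive Theorem~\ref{thm:net} from a statement about arbitrary systems.

\begin{theorem}\label{thm:sys}
From a system $\Sigma$ of size $s$ one can construct, in polynomial time, simple rank-three matroids $\M,\M'$ with $O(s)$ points and positive integers $\kappa=O(\log s)$ and $q_0=O(s^3)$ with the following properties for every field $\F$ and every $d\geq1$.
\begin{itemize}
\item[(a)] $\M$ has a $d$-representation over $\F$ if and only if $\kappa$ divides $d$ and $\Sigma$ is solvable in $\Mat_{d/\kappa}(\F)$.
\item[(b)] If $|\F|\geq q_0$, then $\M'$ has a $d$-representation over $\F$ if and only if $\Sigma$ is solvable in $\Mat_d(\F)$.
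\item[(c)] $\M$ is almost multi-linear over $\F$ if and only if $\Sigma$ is approximately solvable over $\F$.
\end{itemize}
\end{theorem}

Parts (a) and (b) of Theorem~\ref{thm:net} follow by taking $\Sigma=\Sigma_\N$. Theorem~\ref{thm:sys}(a) is proved in Section IV-D and Theorem~\ref{thm:sys}(b) in Appendix~\ref{app:b}. Part (c) of both theorems is proved in Appendix~\ref{app:c}.

\subsection{Split Systems}
We first make the equations homogeneous, at the cost of one invertibility condition.

\begin{definition}
A \emph{split system} $\Psi$ has its unknowns divided into left and right unknowns, and has three distinguished left unknowns $y_1,y_2,y_3$. Each equation is $f=0$, where $f$ is a signed sum of between one and four distinct terms. Either every term of $f$ is an unknown, or every term is a product $xx'$ with $x$ left and $x'$ right. A solution is \emph{regular} if $y_1+y_2+y_3$ is invertible.
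\end{definition}

Given $\Sigma$, take a left unknown $\alpha_i$ and a right unknown $\beta_i$ for each $X_i$, and the equations
\begin{align}
\alpha_i\beta_0&=\alpha_0\beta_i&&\text{for }i\neq0,\label{e1}\\
\alpha_i+\alpha_j&=\alpha_k&&\text{for each }X_i+X_j=X_k,\label{e2}\\
\alpha_i\beta_j&=\alpha_k\beta_0&&\text{for each }X_iX_j=X_k.\label{e3}
\end{align}
The split system $\Sigma^\flat$ consists of \eqref{e1}--\eqref{e3} and the equations $\alpha_0=\beta_0$, $y_1=\alpha_0$, $y_2=0$, $y_3=0$.

The split system $\Sigma^\circ$ has further left unknowns $\gamma_j$ and right unknowns $\gamma'_j$, with $j\in\set{9}$ read modulo $9$. Here $\gamma_1$ is another name for $\alpha_0$, and $\gamma'_2$ is another name for $\beta_0$. Its equations are \eqref{e1}--\eqref{e3} and
\begin{gather}
\gamma_j=\gamma'_j,\qquad \gamma_j\gamma'_{l}=0\quad(l\neq j+1),\label{e4}\\
\alpha_i\gamma'_j=0\quad(j\neq2),\label{e5}\\
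y_h=\gamma_{3h-2}+\gamma_{3h-1}+\gamma_{3h}\quad(h\in\set{3}).\label{e6}
\end{gather}
Both split systems have $O(s)$ unknowns and equations.

\begin{lemma}\label{lem:ring}
Let $\A$ be a ring. If $\Sigma^\flat$ or $\Sigma^\circ$ has a regular solution in $\A$, then $\Sigma$ is solvable in $\A$. If $\Sigma^\circ$ has a regular solution in $\Mat_d(\F)$, then $9$ divides $d$ and $\Sigma$ is solvable in $\Mat_{d/9}(\F)$.
\end{lemma}
\begin{proof}
For $\Sigma^\flat$, the element $\alpha_0=\beta_0$ is invertible. Put $X_i=\alpha_0^{-1}\alpha_i$. Then \eqref{e1} gives $\beta_i=X_i\beta_0$, and \eqref{e2} and \eqref{e3} become the equations of $\Sigma$.

For $\Sigma^\circ$, the element $\Gamma=\sum_j\gamma_j$ is invertible. By \eqref{e4}, $\gamma_j\Gamma=\gamma_j\gamma_{j+1}=\Gamma\gamma_{j+1}$, so $\Gamma^{-1}\gamma_j=\gamma_{j+1}\Gamma^{-1}$. Put $P_j=\gamma_j\Gamma^{-1}$. Then
\[
\textstyle\sum_jP_j=1,\qquad P_jP_l=\gamma_j\gamma_{l+1}\Gamma^{-2}=0\quad(l\ne j).
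\]
Thus the $P_j$ are orthogonal idempotents, and $\Gamma^{-1}P_j\Gamma=P_{j+1}$.

By \eqref{e5}, $\alpha_i=\alpha_iP_2$. So $X_i=P_2\Gamma^{-1}\alpha_i$ lies in the ring $P_2\A P_2$, and $X_0=P_2$ is the identity of that ring. Multiply \eqref{e1} by $P_2\Gamma^{-1}$ on the left and by $\Gamma^{-1}$ on the right. Since $\beta_0\Gamma^{-1}=P_2$, we get $X_i=P_2\beta_i\Gamma^{-1}$, which also holds for $i=0$. The same multiplication turns \eqref{e3} into $X_iX_j=X_k$, and \eqref{e2} gives $X_i+X_j=X_k$. So $\Sigma$ is solvable in $P_2\A P_2$.

The conjugates of this solution lie in the mutually annihilating rings $P_j\A P_j$. Hence the elements $\sum_{j=0}^8\Gamma^{-j}X_i\Gamma^j$ solve $\Sigma$ in $\A$. If $\A=\Mat_d(\F)$, the nine idempotents have equal rank $d/9$, and $P_2\A P_2\cong\Mat_{d/9}(\F)$.
\end{proof}

\subsection{Construction of a Matroid from a Split System}
Apart from one point $O$, every point has a type $A$, $B$, $C$ or $D$ and a \emph{label}. A label is a noncommutative integer polynomial in the unknowns and in auxiliary \emph{parameters}. The intended coordinates are $O=(0,0,1)$ and
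\begin{equation}\label{coord}
\begin{aligned}
A(a)&=(1,0,a),& B(b)&=(0,1,b),\\
C(c)&=(1,1,c),& D(\delta)&=(1,-\delta,0).
\end{aligned}
\end{equation}
The \emph{defect} of the triple $\{A(a),B(b),C(c)\}$ is $c-a-b$, and that of $\{A(a),B(b),D(\delta)\}$ is $a-\delta b$. When the labels are $d\times d$ matrices, row reduction shows that such a triple has rank $2d$ plus the rank of its defect.

\medskip
\noindent\underline{\textbf{ALGORITHM 1}}

\noindent\underline{\emph{Step 1:}} Add the points $O$, $A(0)$, $B(0)$ and $C(0)$.

\noindent\underline{\emph{Step 2:}} For each unknown $x$, take five new parameters $x^{(2)},\dotsc,x^{(6)}$, and define $x^{(1)}$ by
\begin{equation}\label{shares}
x=x^{(1)}+x^{(2)}+x^{(3)}-x^{(4)}-x^{(5)}-x^{(6)}.
\end{equation}
The $x^{(i)}$ are the \emph{shares} of $x$. Add the six points $D(x^{(i)})$.

\noindent\underline{\emph{Step 3:}} For each product $xx'$ occurring in $\Psi$, each share $\delta$ of $x$ and each share $\delta'$ of $x'$, add the point $D(-\delta\delta')$. Take a new parameter $u$ and add the \emph{product gadget} $B(u)$, $A(\delta'u)$, $B(-\delta'u)$, $A(-\delta\delta'u)$. Declare the \emph{short lines}
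\begin{align*}
&\{A(\delta'u),\,B(u),\,D(\delta')\},\\
&\{A(\delta'u),\,B(-\delta'u),\,C(0)\},\\
&\{A(-\delta\delta'u),\,B(-\delta'u),\,D(\delta)\},\\
&\{A(-\delta\delta'u),\,B(u),\,D(-\delta\delta')\}.
\end{align*}

\noindent\underline{\emph{Step 4:}} Build a \emph{sum gadget} for each equation $f=0$ of $\Psi$, and one more for $f=y_1+y_2+y_3$, as follows. Expanding by \eqref{shares} gives
\begin{equation}\label{expand}
f=\delta_1+\dotsb+\delta_\mu-\delta'_1-\dotsb-\delta'_\mu
\end{equation}
with $2\mu$ distinct labels of type $D$, where $3\leq\mu\leq72$. For $f=y_1+y_2+y_3$, order the terms so that $\delta_h=y_h^{(1)}$ for $h\in\set{3}$.

Take new parameters $u,v,w_1,\dotsc,w_\mu$, and add $B(u)$ and all the points $A(w_j)$. For each label $\delta$ in \eqref{expand}, add $A(\delta u)$ and the short line $\{A(\delta u),B(u),D(\delta)\}$.

Next add a cycle of points $z_0,z_1,\dotsc,z_{4\mu}=z_0$, of type $B$ at even positions and type $C$ at odd positions. Edge $i$ joins $z_{i-1}$ and $z_i$. The edges carry, in order, the labels
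\[
\delta_1u,\,w_1,\dotsc,\delta_\mu u,\,w_\mu,\ \ w_1,\,\delta'_1u,\dotsc,w_\mu,\,\delta'_\mu u .
\]
The \emph{triple} of an edge with label $a$ consists of its two ends and $A(a)$. Give $z_0$ the label $v$. Define the other labels on the cycle by requiring zero defect for the triple of every edge except edge $3$.

Declare the triples of all edges to be short lines, with one exception: the triple of edge $3$ in the gadget of $y_1+y_2+y_3$. We call it the \emph{test triple}.

\noindent\underline{\emph{Step 5:}} Declare four \emph{long lines}. For each of the types $A$, $B$ and $C$, one long line consists of $O$ and all points of that type. The fourth, $\ell_D$, consists of $A(0)$, $B(0)$, $C(0)$ and all points of type $D$. Denote the result by $\M(\Psi)$.
\medskip

The number of points is linear in the number of unknowns and equations of $\Psi$. Every label is a signed sum of $O(1)$ monomials of degree at most three.

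Let $\varepsilon_i$ be the defect of the triple of edge $i$ in a sum gadget. In the alternating sum of these defects, the labels of the $z_i$ cancel, and so do the $w_j$. Hence
\begin{equation}\label{tele}
\textstyle\sum_{i=1}^{4\mu}(-1)^i\varepsilon_i=fu .
\end{equation}
For the labels defined in Step 4, this says that $\varepsilon_3=-fu$.

The next lemma shows that there are no accidental incidences, in any characteristic, when the unknowns vanish.

\begin{lemma}\label{lem:gen}
Let $\K$ be any field. Set all unknowns to zero, and regard the parameters as commuting indeterminates over $\K$. Then the determinant $\Delta_T$ of a triple $T$ of distinct points is the zero polynomial if and only if $T$ lies on a declared line or is the test triple. Moreover, $\M(\Psi)$ is a simple matroid of rank three.
\end{lemma}
\begin{proof}
Every $f$ vanishes at zero, so all declared lines and the test triple are collinear. For the converse we use three facts.

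\emph{Fact 1: any five labels of type $D$ are linearly independent over $\K$.} The shares are now linear forms, and a nontrivial linear relation among them involves all six shares of some unknown. Five labels involve at most five shares of left unknowns and at most five shares of right unknowns. These shares are therefore linearly independent, and hence algebraically independent. Up to sign, the five labels are distinct monomials in them.

\emph{Fact 2: each label in a gadget is a linear form in that gadget's own parameters $u,v,w_j$, and each coefficient is a homogeneous polynomial in the shares.} This holds because all terms in \eqref{expand} have the same degree.

\emph{Fact 3: suppose the labels of two distinct points on a cycle differ by $0$, or by $\pm a$ for a label $a$ of type $A$ in the same gadget. Then the second case holds, and the points are joined by an edge with label $a$.}

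To see this, note that the difference is a signed sum of the edge labels on either arc between the points. The $w$-edges occur in the cyclic order $w_1,\dotsc,w_\mu,w_1,\dotsc,w_\mu$. Choose an arc with at most $\mu$ of them, so that their labels are distinct. A label of type $A$ involves at most one $w_j$, so the arc has at most one $w$-edge. It then has at most three other edges. The labels on the arc are distinct, and together with $a$ they include at most four multiples of $u$. By Fact 1 they form a linearly independent set. So the signed sum is nonzero, and it equals $\pm a$ only if the arc is a single edge with label $a$.

Every label on a cycle has coefficient $1$ at $v$. With Facts 1--3, this shows that the labels in gadgets are nonzero and that labels of the same type are distinct. Labels of type $D$ are homogeneous of positive degree. So \eqref{coord} gives distinct projective points, and the projective line spanned by a long line contains no other point of the construction. This settles every triple with two points on one long line.

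Every remaining triple has type $ABC$, $ABD$, $ACD$ or $BCD$, and has at most one point on $\ell_D$. For the last two types the determinants are
\[
\delta c-(1+\delta)a\qquad\text{and}\qquad c-(1+\delta)b,
\]
with $a$ and $b$ nonzero. By Fact 2, some coefficient of $(1+\delta)a$, respectively $(1+\delta)b$, is not homogeneous. All coefficients of $\delta c$ and of $c$ are homogeneous. So these determinants are nonzero.

Consider a remaining triple of type $ABC$ or $ABD$ with zero defect. Different gadgets have disjoint sets of parameters $u,v,w_j$. So all nonzero labels of types $A$, $B$, $C$ in the triple come from one gadget.

Suppose it is a product gadget. The triple then consists of an $A$-point and a $B$-point of the gadget and a point of $\ell_D$. There are four such pairs of gadget points. The line through each pair meets $\ell_D$ only once, at the point declared in Step 3.

Suppose it is a sum gadget. For type $ABD$, the equation $a=\delta b$ forces $b=u$, because $v$ does not occur in $a$. The triple is then a declared one. For type $ABC$, the coefficient of $v$ shows that both or neither of $B(b)$ and $C(c)$ lie on the cycle. If neither does, then $c=0$, $b=u$ and $a=-u$, which is not a label of type $A$. If both do, then by Fact 3 the triple is that of an edge. This proves the first assertion.

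A short line meets a long line in at most one point. If two short lines shared two points, there would be four collinear points with no two on a long line. They would include a collinear triple of type $ACD$, which was excluded. So the declared lines define a simple matroid of rank three.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\M(\Psi)$ has a $d$-representation over $\F$, then $\Psi$ has a regular solution in $\Mat_d(\F)$.
\end{lemma}
\begin{proof}
The subspaces $E_1,E_2,E_3$ of $A(0),B(0),O$ are independent and span all the others. The subspace of $C(0)$ lies in $E_1\oplus E_2$ and meets both summands trivially. Choose bases in which it is the row space of $(I,I,0)$.

A point of type $A$ has its subspace inside $E_1\oplus E_3$, meeting $E_3$ trivially. So it is the row space of $(I,0,a)$ for a unique matrix $a$. The same reasoning, applied to the other long lines, puts every point in the form \eqref{coord}. In this proof, the name of a label denotes the matrix so obtained. The subspace of a point $B(u)$ meets $E_2$ trivially, so every $u$ is invertible. All short lines have zero defect.

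In a product gadget, the first three short lines show in turn that the matrices of the last three gadget points are $\delta'u$, $-\delta'u$ and $-\delta\delta'u$. Since $u$ is invertible, the fourth line shows that the matrix of $D(-\delta\delta')$ is indeed the product $-\delta\delta'$.

Define each unknown by \eqref{shares}. Then \eqref{expand} holds for the matrices. In a sum gadget, the matrix of $A(\delta u)$ is the product of $\delta$ and $u$, so \eqref{tele} holds as well. For an equation of $\Psi$, all $\varepsilon_i$ vanish and thus $f=0$. In the gadget of $y_1+y_2+y_3$ all $\varepsilon_i$ except $\varepsilon_3$ vanish. The test triple is a basis, so $\varepsilon_3$ is invertible. Hence $y_1+y_2+y_3$ is invertible.
\end{proof}

\subsection{Representation over an Arbitrary Field}
\begin{proof}[Proof of Theorem~\ref{thm:sys}(a)]
For $\nu\geq2$, let $\Sigma_\nu$ be obtained from $\Sigma$ by adding unknowns $U,Q_1,\dotsc,Q_\nu$ and the equations
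\begin{gather*}
\textstyle\sum_aQ_a=1,\qquad Q_aQ_b=0\ \ (a\ne b),\qquad U^\nu=1,\\
UQ_a=Q_{a+1}U,\qquad X_iQ_1=Q_1X_i,
\end{gather*}
with $a,b$ read modulo $\nu$. As a system, $\Sigma_\nu$ has size $O(s+\nu^2)$.

In a solution of $\Sigma_\nu$ in $\Mat_{d'}(\F)$, the $Q_a$ are conjugate orthogonal idempotents, so each has rank $d'/\nu$. Restricting the $X_i$ to the image of $Q_1$ solves $\Sigma$ in $\Mat_{d'/\nu}(\F)$. Conversely, a solution of $\Sigma$ in $\Mat_t(\F)$ gives one of $\Sigma_\nu$ in $\Mat_{\nu t}(\F)$: take $I_\nu\otimes X_i$, the block projections and the cyclic block shift.

The matroid $\M((\Sigma_\nu)^\circ)$ has $L\leq c_0(s+\nu^2)$ points, for an absolute constant $c_0$. Let $\nu\ge2$ be least with $2^\nu>14c_0^3(s+\nu^2)^3$. Then $\nu=O(\log s)$ and $L=O(s)$. Put
\[
\M=\M((\Sigma_\nu)^\circ),\qquad\kappa=9\nu .
\]
The `only if' part now follows from Lemmas~\ref{lem:sound} and~\ref{lem:ring} and the preceding paragraph.

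For the `if' part, let $d=9\nu t$, and let $(X_i)$ now denote a solution of $\Sigma_\nu$ in $\Mat_{\nu t}(\F)$. Put $\K=\F_{p^\nu}$ if $\F$ has characteristic $p>0$, and $\K=\mathbb{Q}$ otherwise. Then $|\K|>14L^3$. There is a ring homomorphism $\varphi:\K\to\Mat_{\nu t}(\F)$ with $\varphi(1)=I$. In characteristic $p$ it comes from the action of $\F_{p^\nu}$ on $\F_p^\nu$. Its image need not commute with the $X_i$.

Let $e_{j,l}$ denote the $9\times9$ matrix units. For a nonzero $\lambda\in\K$, to be chosen below, put
\begin{gather*}
\alpha_i=e_{1,2}\otimes X_i,\qquad\beta_i=e_{2,3}\otimes X_i,\\
\gamma_j=\gamma'_j=e_{j,j+1}\otimes I\quad(j\leq8),\\
\gamma_9=\gamma'_9=e_{9,1}\otimes\varphi(\lambda),
\end{gather*}
and define $y_h$ by \eqref{e6}. This is a regular solution of $(\Sigma_\nu)^\circ$. Each parameter will be given a value $I_9\otimes\varphi(\tau)$, with its own $\tau\in\K$.

For any such values, the coordinates \eqref{coord} satisfy (R1). Indeed, the only defects of short lines which are not identically zero have the form $-fu$, where $f=0$ is an equation. The test triple is invertible as long as its parameter $u$ is nonzero. It remains to obtain (R2) for every other non-collinear triple $T$.

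Call the block position $(j,j+1)$ \emph{arrow} $j$. Each $y_h$ occupies three arrows, and every other unknown occupies one. A point \emph{uses} the arrows occupied by the unknowns in its label.

The unknowns of an equation among \eqref{e1}--\eqref{e5} occupy at most two arrows in total, and those of \eqref{e6} occupy three. In the gadget of $y_1+y_2+y_3$, every label contains at most one unknown. This is because the labels of $z_1,z_2$ contain only $y_1$, the other labels on the cycle contain at most $y_3$, and $y_2$ occurs only in the label of edge $3$. We conclude that \emph{every point uses at most three arrows, and a point which uses three contains no unknowns other than the $\gamma_j$ and $y_h$.} There are two cases.

\emph{Case 1: some arrow $j$ is used by no point of $T$.} Order the nine blocks as $j+1,j+2,\dotsc,j$. All unknowns occurring in $T$ are then strictly block upper triangular, and the parameters are block diagonal. After a permutation of rows and columns, the stacked matrix of $T$ is block upper triangular with nine equal diagonal blocks. Each is the image under $\varphi$ of the $3\times3$ matrix over $\K$ obtained by setting the unknowns to zero. So the stacked matrix is invertible whenever $\Delta_T$ is nonzero at the chosen parameter values. By Lemma~\ref{lem:gen}, $\Delta_T$ is a nonzero polynomial, and its degree is at most $9$.

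\emph{Case 2: all nine arrows are used.} Then each point of $T$ uses three arrows, so only the $\gamma_j$ and $y_h$ occur. The stacked matrix is therefore the image under $\varphi$ of a $27\times27$ matrix over $\K$. The determinant of that matrix is a polynomial of degree at most $81$ in $\lambda$ and the parameters. At $\lambda=0$ arrow $9$ disappears, and the argument of Case 1 shows that the determinant equals $\Delta_T^9$. So this polynomial is also nonzero.

Multiply the polynomials obtained for all $T$, together with $\lambda$ and the parameter $u$ of the test triple. The product is nonzero and has degree at most $81\binom L3+2\leq14L^3<|\K|$. Hence it is nonzero at some point with coordinates in $\K$. With these values (R2) holds, and we have a $d$-representation of $\M$ over $\F$.
\end{proof}

\subsection{Optimality of the Parameters}
Say that a pair $(\M,\kappa)$ \emph{characterizes} $\N$ over $\F_q$ if, for all $t$, the network has a $t$-solution over $\F_q$ exactly when $\M$ has a $\kappa t$-representation over $\F_q$.

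\begin{theorem}\label{thm:low}
\emph{(i)} No pair with a matroid of rank at most two characterizes $\N_3$ over all finite fields. No pair with $\kappa=1$, of any rank, characterizes $\N_6$ over all finite fields.

\emph{(ii)} There are arbitrarily large networks $\N$ for which every rank-three pair that characterizes $\N$ over all finite fields has $\kappa=\Omega(\log\|\N\|)$.

\emph{(iii)} There are arbitrarily large networks $\N$ for which a rank-three pair with $\kappa=1$ can characterize $\N$ over all $\F_q$ with $q\geq q_0$ only if $q_0\geq\|\N\|^{\Omega(1)}$.
\end{theorem}
\begin{proof}
(i) A matroid of rank at most two is representable over every sufficiently large field, whereas $\N_3$ has no solution in characteristic two. The network $\N_6$ has a $1$-solution over $\F_2$ and $\F_3$, but not over $\F_5$. By Tutte's theorem, a matroid representable over both $\F_2$ and $\F_3$ is representable over every field \cite[Theorem~6.6.3]{Ox}.

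(ii) Let $P$ range over the $2^{h-1}$ subsets of the first $h$ odd primes which contain the last one. Let $\N_P$ be the disjoint union of the networks $\N_{p+1}$ for $p\in P$. Then $h\leq\|\N_P\|\leq h^{O(1)}$, and $\N_P$ has a $t$-solution exactly when the characteristic is not in $P$.

Suppose that every $\N_P$ is characterized by a rank-three pair with $\kappa\leq K$. Different sets $P$ need different pairs. Deleting loops and parallel elements does not affect representability, so the matroids may be taken simple. Each has a $\kappa$-representation over $\F_2$. Its points are nonzero subspaces of $\F_2^{3\kappa}$ which pairwise meet trivially, so there are at most $8^K$ of them. A simple rank-three matroid is determined by its collinear triples. Therefore
\[
2^{h-1}\leq K\cdot8^K\cdot2^{512^K},
\]
which gives $K=\Omega(\log h)$.

(iii) Suppose that one value $q_0\ge2$ serves every $\N_P$. Let $q$ be a power of two with $q_0\leq q\leq2q_0$. The simplified matroids are pairwise non-isomorphic, and each is a subset of the projective plane over $\F_q$. Hence $2^{h-1}\leq2^{q^2+q+1}$, and $q_0=\Omega(\sqrt h)$.
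\end{proof}

\section{Linear Index Coding and Discrete Polymatroid Representation}
In an index coding problem, a sender broadcasts a function of the messages. Each receiver must decode one message from the broadcast and the messages it already holds. The \emph{dimension} of a code is the length of a message, and its \emph{length} is that of the broadcast. A code is \emph{perfect} if the ratio of length to dimension equals the largest number of messages demanded by receivers with identical side information.

For a matroid $\M$, El Rouayheb \emph{et al.}\ construct an index coding problem $\mathcal I_\M$. For all $q$ and $d$, it has a perfect linear code of dimension $d$ over $\F_q$ if and only if $\M$ has a $d$-representation over $\F_q$ \cite[Theorem~12]{ESG}. If $\M$ has rank three and $L$ points, then $\mathcal I_\M$ has $L+3$ messages and $O(L^4)$ receivers. The following is a reduction in the opposite direction.

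\begin{corollary}
For an index coding problem $\mathcal I$ and positive integers $n$ and $c$, there are a rank-three matroid $\M$ and an integer $\kappa$ with the following property. For all $q$ and $t$, $\mathcal I$ has a linear code of dimension $tn$ and length $tc$ over $\F_q$ if and only if $\M$ has a $\kappa t$-representation over $\F_q$.
\end{corollary}
\begin{proof}
Let $G_i$ be the $i$-th group of $n$ columns of an identity array, and let $G$ be an unknown array with $c$ columns. For a receiver which demands message $i$ and holds the messages in $H$, impose $G_i=GL+\sum_{j\in H}G_jL_j$ with new unknown arrays $L$ and $L_j$. Apply Theorem~\ref{thm:sys}(a) to these equations.
\end{proof}

Combining Lemma~\ref{lem:enc}(ii), Theorem~\ref{thm:sys} and \cite[Theorem~12]{ESG} gives a counterpart of \cite[Theorem~6]{MR}.

\begin{corollary}\label{cor:poly}
For a discrete polymatroid $\D$ of rank $k\geq1$ on $\set{r}$, there are rank-three matroids $\M,\M'$ and integers $\kappa=O(r+\log k)$ and $q_0$, where $q_0$ and the sizes of the matroids are polynomial in $2^r$ and $k$, such that the following are equivalent for all $q$ and $n$:
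\begin{itemize}
\item $n\D$ is representable over $\F_q$;
\item $\M$ has a $\kappa n$-representation over $\F_q$;
\item $\mathcal I_\M$ has a perfect linear code of dimension $\kappa n$ over $\F_q$.
\end{itemize}
For $q\geq q_0$, the same holds with $\M'$ and $n$ in place of $\M$ and $\kappa n$.
\end{corollary}

Thus, after a rescaling of the dimension, the rank-three case of the construction in \cite{ESG} covers every discrete polymatroid over every finite field.

\begin{example}
Let $r=2$, and let $\rho$ equal $k$ on every nonempty set. The index coding problem of \cite{MR} has at least $\binom{2k}{k}$ receivers, and \cite[Theorem~6]{MR} assumes $q>1+\binom{2k}{k-1}$. In Corollary~\ref{cor:poly}, the number of receivers and the threshold $q_0$ are polynomial in $k$.
\end{example}

\section{Discussion}
Multi-linear representations of matroids cannot describe all the subspaces carried by the edges of a network. We have shown that they nevertheless describe its linear solvability. For a fixed rate, one matroid of rank three accounts for every field, every block length and the asymptotic regime.

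Two questions remain. The bound in Theorem~\ref{thm:low}(ii) is proved only for rank three, and we do not know whether matroids of unbounded rank allow an absolute constant $\kappa$. Also, our results concern linear codes only. It would be interesting to know whether the entropic representations of one matroid can track the alphabets over which a network has a non-linear solution.

\appendices
\section{Proof of Theorem~\ref{thm:sys}(b)}\label{app:b}
Put $\M'=\M(\Sigma^\flat)$. It has $O(s)$ points, and the `only if' part follows from Lemmas~\ref{lem:sound} and~\ref{lem:ring}.

Let $(X_i)$ solve $\Sigma$ in $\Mat_d(\F)$. For every $d\times d$ matrix $Z$, the assignment
\[
\alpha_i=ZX_i,\quad\beta_i=X_iZ,\quad y_1=Z,\quad y_2=y_3=0
\]
solves $\Sigma^\flat$. So (R1) holds for all matrix values of $Z$ and the parameters.

Regard the entries of $Z$ and of all parameters as indeterminates. For a non-collinear triple $T$, let $N_T$ be its stacked matrix. For the test triple, $\det N_T=\pm\det(Zu)\neq0$. For any other $T$, set $Z=0$ and make the parameters scalar matrices. Then $\det N_T$ becomes $\Delta_T^d$, which is nonzero by Lemma~\ref{lem:gen}. So every $\det N_T$ is a nonzero polynomial.

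We claim that its degree in each single indeterminate $\theta$ is $O(1)$, independently of $d$. A label is a signed sum of $O(1)$ matrix products, each with at most three factors which depend on $\theta$. Setting $\theta=0$ changes such a factor by a matrix of rank one. Changing the factors one at a time shows that $R=N_T-N_T|_{\theta=0}$ has rank $O(1)$ over the field of rational functions. Its entries have degree at most three in $\theta$.

The determinant of $N_T$ is a signed sum of products of a minor of $R$ and the complementary minor of $N_T|_{\theta=0}$. The minors of $R$ of order greater than its rank vanish. This proves the claim.

The product of all $\det N_T$ thus has degree $O(s^3)$ in each indeterminate. Let $q_0=O(s^3)$ exceed this bound. If $|\F|\geq q_0$, the product is nonzero at some point with coordinates in $\F$, and (R2) holds there.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:sys}(c) and Theorem~\ref{thm:net}(c)}\label{app:c}
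For a sequence $(d_j)$, let $\A$ be the quotient of $\prod_j\Mat_{d_j}(\F)$ by the ideal of sequences of rank $o(d_j)$. Approximate solvability means solvability in such a ring. A sequence of rank $d_j-o(d_j)$ is invertible in $\A$. We omit the index $j$ from now on.

\subsection*{From the system to the matroid}
An approximate solution of $\Sigma$ gives one of $\Sigma_\nu$. Apply the construction of Section IV-D to each of its terms. The proof of (R2) there used only $X_0=I$, and none of the equations on the $X_i$. So all non-collinear triples are invertible, and all points and pairs have the correct rank. Long lines have rank $2d$. A short line has defect $0$ or $-fu$, of rank $o(d)$, so its rank is $2d+o(d)$. Hence $\M$ is almost multi-linear.

\subsection*{From the matroid to the system}
Write $W\approx W'$ if $\dim(W+W')-\dim(W\cap W')=o(d)$. Replacing the given subspaces by equivalent ones changes the dimension of every sum by $o(d)$.

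By removing or adding $o(d)$ dimensions, enlarging the ambient space if necessary, we may assume that $A(0),B(0),O$ have independent subspaces $E_1,E_2,E_3$ of dimension exactly $d$.

Let $W$ be the subspace of a point of type $A$. Then $\dim W=d+o(d)$, $W\approx W\cap(E_1\oplus E_3)$ and $\dim(W\cap E_3)=o(d)$. So $W$ is equivalent to the graph of a linear map into $E_3$, defined on a subspace of $E_1$ of codimension $o(d)$. Extending this map to $E_1$ puts the point in the form \eqref{coord}.

In the same way, the subspace of $C(0)$ is equivalent to the graph of a map $E_1\to E_2$ of rank $d-o(d)$. We may take this map to be invertible, and then to be the identity in suitable bases. The same argument puts the remaining points in the form \eqref{coord}.

In $\A$, every short line now has zero defect, while each $u$ and the defect of the test triple are invertible. The last two paragraphs of the proof of Lemma~\ref{lem:sound} use only ring operations. They give a regular solution of $(\Sigma_\nu)^\circ$ in $\A$. By Lemma~\ref{lem:ring}, $\Sigma_\nu$ is solvable in $\A$, and so is its subsystem $\Sigma$. This proves Theorem~\ref{thm:sys}(c).

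\subsection*{Networks}
It remains to show that $\Sigma_\N$ is approximately solvable if and only if $\N$ is asymptotically linearly solvable.

Take an approximate solution in $t\times t$ matrices, and use its local arrays $L$ as a code. By induction along the acyclic order, the true global encoding matrices differ from the $G_e$ by matrices of rank $o(t)$. So each demand is decoded with an error $xR$, where $x$ is the concatenation of the messages and $R$ has rank $o(t)$. Restrict message $i$ to the vectors which annihilate the $i$-th block row of every such $R$. This costs $o(t)$ dimensions and removes all errors. The resulting rates tend to $k_i/n$.

Conversely, take linear $(k'_1,\dotsc,k'_m;n')$-FNC solutions with $k'_i/n'\to k_i/n$. Use $n$ parallel copies of each and put $t=n'$. The edge dimension is $tn$, and message $i$ has dimension $tk_i+o(t)$. Delete surplus message coordinates, or append coordinates which the code ignores, to make this dimension $tk_i$. The encoding equations then hold exactly, and the decoding equations hold up to rank $o(t)$. This proves Theorem~\ref{thm:net}(c).\hfill$\square$

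\end{document}
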